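# A short proof of the false positive and power guarantees for the SUBSET changepoint test

Claude

*Autonomous unpublished manuscript*

## Abstract

The SUBSET test of Tickle, Eckley and Fearnhead detects a change that may affect few or many variates of a multivariate series. We give a short, self-contained proof of its false positive bound for Gaussian data, with the stated penalties and exponent and a constant that is free of the dimension. The proof joins the CUSUM contrasts by a path on the unit sphere and applies the fundamental theorem of calculus, which reduces the sparse part of the problem to one exponential integral. We show that the Bonferroni correction used in earlier arguments cannot attain the stated rate. We also prove the accompanying power bound, with a single calculation for both sparse and dense changes.

**Keywords:** CUSUM; False Positive Rate; Multivariate Changepoint Detection; Penalised Likelihood.

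## 1 Introduction

A test for a change in a high-dimensional series has to pool evidence across variates without knowing how many of them are affected. Ways of doing so include thresholding (Cho and Fryzlewicz, 2015), projection (Wang and Samworth, 2018) and the combination of sparse and dense tests (Enikeeva and Harchaoui, 2019). See Liu et al. (2021) for minimax rates, and Moen et al. (2024) for an estimator that adapts to the sparsity.

Our subject is the SUBSET method of Tickle et al. (2021), which combines a soft-thresholded sum of likelihood ratio statistics with their ordinary sum. Its penalties are justified by a false positive bound that holds uniformly in the number of variates (their Theorem 4.1), and this is accompanied by a sufficient condition for detection (their Theorem 4.2). The difficulty lies in the first result, and specifically in the thresholded sum.

We prove both theorems from elementary properties of the normal distribution. For the thresholded sum, we bound the maximum of its exponential by a starting value plus a total variation. The same one-dimensional integral controls the expectation of both terms, and Markov's inequality finishes the proof.

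## 2 Background

Existing analyses of this penalty bound the tail of the statistic at one location and then sum over locations. Tickle et al. (2021) dominate each thresholded term by a mixture of a point mass and an exponential variable. They evaluate the Cramér transform of the sum near its maximiser, and simplify the result through a Taylor expansion and bounds on incomplete gamma functions. The remaining cases use the chi-squared inequalities of Laurent and Massart (2000) and Birgé (2001).

The closest work to ours is Proposition 2 of Fisch et al. (2019), which treats the same thresholded sum in an anomaly detection problem. They apply a Chernoff bound with a fixed exponent directly to that sum, and we use the same exponential moment. Both of these earlier arguments need a somewhat enlarged penalty to reach a given rate, as we discuss in Section 3.3. Siegmund et al. (2011) do account for the dependence between locations in statistics of this kind, but through asymptotic approximations.

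Our other two ingredients are classical. Bounding the maximum of correlated Gaussian statistics through the length of a curve goes back to Hotelling (1939) and Davies (1977), and was developed for finite sequences of tests by Efron (1997). The independence of position and velocity along a circular arc is the basis of the Maurey–Pisier proof of Gaussian concentration (Pisier, 1986). Our contribution is to apply these ideas to the exponentiated SUBSET statistic, for which the dimension then cancels.

## 3 SUBSET

### 3.1 Detecting a Single Changepoint

We observe $d\ge2$ series, each of length $n\ge2$, with
$$
Y_{i,j}=\xi_{i,j}+\begin{cases}\mu_{i,1},&1\le j\le\tau,\\ \mu_{i,2},&\tau<j\le n,\end{cases}\tag{1}
$$
where $1\le\tau<n$ and the $\xi_{i,j}$ are independent $N(0,1)$ variables. Write $Y_i,\xi_i\in\mathbb R^n$ for the data and noise of variate $i$.

For $1\le t<n$, let $v_t\in\mathbb R^n$ have $j$th entry $\mathbf 1\{j\le t\}-t/n$, and put $u_t=v_t/\|v_t\|$. These vectors are orthogonal to constant vectors, and
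$$
\langle v_s,v_t\rangle=s(n-t)/n\qquad\text{for } s\le t.\tag{2}
$$
The likelihood ratio statistic for a change in variate $i$ at time $t$ is the squared CUSUM statistic, $D_{i,t}=\langle Y_i,u_t\rangle^2$. With $x_+=\max\{x,0\}$, SUBSET declares a change when $\max_tS_t>0$, where
$$
S_t=\max\Big\{\sum_{i=1}^d(D_{i,t}-\alpha)_+-\beta,\ \ \sum_{i=1}^dD_{i,t}-K\Big\}.
$$
We call these two terms the sparse and dense parts. Throughout, the penalties are those of Tickle et al. (2021):
$$
\alpha=2\log d,\qquad\beta=(J+\epsilon)\log n,\qquad K=\beta+d+\sqrt{2\beta d}.\tag{3}
$$
They involve $J$ and $\epsilon$ only through $\kappa=J+\epsilon$, which we take to be positive.

### 3.2 Theory for a Change in Mean

The main result bounds the probability of a detection when nothing changes.

**Theorem 3.1.** *Under (1) and (3), suppose that $\mu_{i,1}=\mu_{i,2}$ for every $i$. Then, for all $n\ge2$ and $d\ge2$,*
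$$
\mathbb P\Big(\max_tS_t>0\Big)\le C\,n^{1-J/2-\epsilon/2},
$$
*with $C=1+\kappa e^{\kappa}$. If $n\ge(2\kappa e^{2\kappa})^4$, the bound holds with $C=2$.*

**Proof:** See Section B.

Tickle et al. (2021) describe $C$ as an absolute constant, bounded over $d>1$. Ours is free of $n$ and $d$, and is also free of $\kappa$ once $n$ is large. The dependence on $\kappa$ for small $n$ cannot be removed: Section 3.3 shows that no single constant works for all $n$ and all $J$.

The second result gives a size of change that suffices for detection.

**Theorem 3.2.** *Under (1) and (3), let $\mathcal S_1$ be the set of variates whose mean changes. Put $\Delta_i=|\mu_{i,2}-\mu_{i,1}|$, $\theta=\tau/n$ and $a=\max\{n,d\}$. For $\delta>0$, let $y=\delta\log a$ and*
$$
V(k,P)=4y+P-k+2\sqrt{y(4y+2P-k)},
$$
*and set $V_S=V(|\mathcal S_1|,\beta+\alpha|\mathcal S_1|)$ and $V_D=V(d,K)$. If*
$$
n\theta(1-\theta)\sum_{i\in\mathcal S_1}\Delta_i^2\ge\min\{V_S,V_D\},
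$$
*then $\mathbb P(\max_tS_t>0)\ge1-a^{-\delta}$.*

**Proof:** See Section B.

The thresholds $V_S$ and $V_D$ are exactly those of the original theorem, whose restriction to $\delta<2$ is not needed.

### 3.3 Relationship to Other Proofs

A small example shows what any proof of Theorem 3.1 has to do. Take $d=4$ and suppose there is no change. Since $S_t\ge\sum_iD_{i,t}-4\alpha-\beta$ and $\mathbb P(\chi^2_4>x)=(1+x/2)e^{-x/2}$, every $t$ satisfies
$$
\mathbb P(S_t>0)\ge\frac\beta2\,e^{-2\alpha-\beta/2}=\frac{\kappa\log n}{512}\,n^{-\kappa/2}.\tag{4}
$$
Setting $n=2$ shows that a constant valid for all $n$ must be at least $\kappa(\log2)/1024$, and so must depend on $\kappa$.

Summing (4) over $t$ gives
$$
\sum_{t=1}^{n-1}\mathbb P(S_t>0)\ge\frac{\kappa\log n}{1024}\,n^{1-\kappa/2}.
$$
Hence a Bonferroni correction over locations cannot give the rate in Theorem 3.1, even with exact tail probabilities and fixed $\kappa$.

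This accounts for the enlarged penalties in earlier work. The proof in Tickle et al. (2021) reaches the rate $n^{1-(J+\varrho)/2}$ by taking
$$
\sqrt\beta=\sqrt{(J+\varrho)\log n}+\sqrt{2d\,\mathbb P(\chi_1^2>\alpha)},
$$
so for the penalty in (3) it requires $\varrho<\epsilon$. Fisch et al. (2019) instead multiply $\beta$ by a fixed factor greater than one.

If such a loss in the exponent is acceptable, the sparse part needs only (5) and the first bound in (6) below, followed by Markov's inequality and a sum over $t$. To obtain the stated exponent, we replace that sum of $n-1$ terms by an integral along a path of length at most $\pi\sqrt n$. No further tail estimate is needed.

## 4 Conclusions

We have derived the false positive bound for SUBSET from the angles between successive CUSUM contrasts, one exponential integral and a chi-squared Chernoff bound. The proof involves no optimisation of a Cramér transform and no incomplete gamma functions, and it treats every relative size of $n$ and $d$ at once.

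We have not optimised the constants, and simulation remains the better way to calibrate $\beta$ in practice. The argument also relies on Gaussian noise, through the independence of orthogonal contrasts. It would be of interest to find an analogue for the count models to which SUBSET is applied.

## References

Birgé, L. (2001). An alternative point of view on Lepski's method. In *State of the Art in Probability and Statistics*, IMS Lecture Notes–Monograph Series **36**, 113–133.

Cho, H. and Fryzlewicz, P. (2015). Multiple-change-point detection for high dimensional time series via sparsified binary segmentation. *J. R. Statist. Soc. B* **77**, 475–507.

Davies, R. B. (1977). Hypothesis testing when a nuisance parameter is present only under the alternative. *Biometrika* **64**, 247–254.

Efron, B. (1997). The length heuristic for simultaneous hypothesis tests. *Biometrika* **84**, 143–157.

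Enikeeva, F. and Harchaoui, Z. (2019). High-dimensional change-point detection under sparse alternatives. *Ann. Statist.* **47**, 2051–2079.

Fisch, A. T. M., Eckley, I. A. and Fearnhead, P. (2019). Subset multivariate collective and point anomaly detection. arXiv:1909.01691, version of September 2019.

Hotelling, H. (1939). Tubes and spheres in $n$-spaces, and a class of statistical problems. *Amer. J. Math.* **61**, 440–460.

Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* **28**, 1302–1338.

Liu, H., Gao, C. and Samworth, R. J. (2021). Minimax rates in sparse, high-dimensional change point detection. *Ann. Statist.* **49**, 1081–1112.

Moen, P. A. J., Glad, I. K. and Tveten, M. (2024). Efficient sparsity adaptive changepoint estimation. *Electron. J. Statist.* **18**, 3975–4038.

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Mathematics **1206**, 167–241.

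Siegmund, D., Yakir, B. and Zhang, N. R. (2011). Detecting simultaneous variant intervals in aligned sequences. *Ann. Appl. Statist.* **5**, 645–668.

Tickle, S. O., Eckley, I. A. and Fearnhead, P. (2021). A computationally efficient, high-dimensional multiple changepoint procedure with application to global terrorism incidence. *J. R. Statist. Soc. A* **184**, 1303–1325. Theorem numbers refer to arXiv:2011.03599.

Wang, T. and Samworth, R. J. (2018). High dimensional change point estimation via sparse projection. *J. R. Statist. Soc. B* **80**, 57–83.

# Supplementary Material

## A Preliminary Lemmas

We need two lemmas. The first constructs the path, and the second uses it to control the sparse part of the statistic.

**Lemma A.1.** *The path that joins $u_1,\dots,u_{n-1}$ in order by shortest great-circle arcs has length $L\le\pi\sqrt n$.*

**Lemma A.2.** *In the setting of Theorem 3.1, for every $b>1$,*
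$$
\mathbb P\Big(\max_t\sum_{i=1}^d(D_{i,t}-\alpha)_+>\beta\Big)\le b\,e^b\,n^{(1-\kappa+\kappa/b)/2}.
$$

**Proof of Lemma A.1:** For $n=2$ the path is a point. Otherwise, (2) shows that the angle $\phi_t$ between $u_t$ and $u_{t+1}$ is acute, with
$$
\cos^2\phi_t=\frac{t(n-1-t)}{(t+1)(n-t)},\qquad\text{so that}\qquad\tan^2\phi_t=\frac{n}{t(n-1-t)}.
$$
Therefore
$$
L=\sum_{t=1}^{n-2}\phi_t\le\sum_{t=1}^{n-2}\tan\phi_t\le\int_0^{n-1}\sqrt{\frac{n}{x(n-1-x)}}\,\mathrm dx=\pi\sqrt n.
$$
The second inequality holds because the integrand is convex, so its value at $t$ is at most its integral over $[t-\frac12,t+\frac12]$. $\square$

**Proof of Lemma A.2:** Put $\lambda=(1-1/b)/2$ and $g(z)=\exp\{\lambda(z^2-\alpha)_+\}$. Substituting $x=z^2-\alpha$ and using $e^{-\alpha/2}=1/d$,
$$
\int_0^\infty g'(z)e^{-z^2/2}\,\mathrm dz=\frac1d\int_0^\infty\lambda e^{-x/(2b)}\,\mathrm dx=\frac{b-1}{d}.\tag{5}
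$$
If $Z\sim N(0,1)$, then $|Z|$ has density $\sqrt{2/\pi}\,e^{-z^2/2}$ and tail $\mathbb P(|Z|>z)\le e^{-z^2/2}$ for $z\ge0$. As $\mathbb Eg(Z)=1+\int_0^\infty g'(z)\mathbb P(|Z|>z)\,\mathrm dz$, equation (5) gives both
$$
\mathbb Eg(Z)\le e^{(b-1)/d}\qquad\text{and}\qquad\mathbb E|g'(Z)|=\sqrt{\frac2\pi}\,\frac{b-1}{d}.\tag{6}
$$

Let $u(s)$, $0\le s\le L$, traverse the path of Lemma A.1 at unit speed, and define
$$
Z_i(s)=\langle\xi_i,u(s)\rangle,\qquad G(s)=\prod_{i=1}^dg(Z_i(s)).
$$
Fix $s$ away from the finitely many endpoints of the arcs. Then $u(s)$ and $u'(s)$ are orthonormal, so the $2d$ variables $Z_i(s),Z_i'(s)$ are independent $N(0,1)$. Almost surely $g$ is differentiable at every $Z_i(s)$, and the product rule and (6) give
$$
\mathbb E|G'(s)|\le d\;\mathbb E|Z|\;\mathbb E|g'(Z)|\;\{\mathbb Eg(Z)\}^{d-1}\le\frac2\pi(b-1)e^{b-1}.
$$
Each realisation of $G$ is Lipschitz, so $\max_sG(s)\le G(0)+\int_0^L|G'(s)|\,\mathrm ds$. Taking expectations and using $L\le\pi\sqrt n$,
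$$
\mathbb E\max_sG(s)\le e^{b-1}\{1+2(b-1)\sqrt n\}\le b\,e^b\sqrt n.
$$

As there is no change, $D_{i,t}=\langle\xi_i,u_t\rangle^2$. Thus $G(s)=\exp\{\lambda\sum_i(D_{i,t}-\alpha)_+\}$ when $u(s)=u_t$. By Markov's inequality, the probability in the lemma is at most $b\,e^b\sqrt n\,e^{-\lambda\beta}$, which is the stated bound because $\beta=\kappa\log n$. $\square$

## B Proofs of Main Results

It remains to bound two chi-squared tails. The bounds are those of Laurent and Massart (2000) and Birgé (2001), and we include their Chernoff derivations for completeness.

**Proof of Theorem 3.1:** We may assume $\kappa>2$, since otherwise the claimed bound is at least 1.

For the dense part, put $r=\sqrt{2\beta/d}$, so that $K/d=1+r+r^2/2\le e^r$. Markov's inequality applied to $\exp\{(1-d/K)\chi^2_d/2\}$ gives
$$
\mathbb P(\chi_d^2>K)\le(K/d)^{d/2}e^{-(K-d)/2}\le e^{(dr-K+d)/2}=e^{-\beta/2}.
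$$
Each $\sum_iD_{i,t}$ is $\chi^2_d$, so the dense part is positive for some $t$ with probability at most $n^{1-\kappa/2}$.

Adding the bound of Lemma A.2 with $b=\kappa$ yields
$$
\mathbb P\Big(\max_tS_t>0\Big)\le(1+\kappa e^\kappa)\,n^{1-\kappa/2}.
$$
With $b=2\kappa$ the factor in front becomes $1+2\kappa e^{2\kappa}n^{-1/4}$, which is at most 2 when $n\ge(2\kappa e^{2\kappa})^4$. $\square$

**Proof of Theorem 3.2:** Let $\nu=n\theta(1-\theta)\sum_{i\in\mathcal S_1}\Delta_i^2$. If $V_S\le V_D$, take $\mathcal T=\mathcal S_1$ and $P=\beta+\alpha|\mathcal S_1|$. Otherwise take $\mathcal T=\{1,\dots,d\}$ and $P=K$. Put $k=|\mathcal T|$ and $H=\sum_{i\in\mathcal T}D_{i,\tau}$. In both cases $P\ge k$, $\nu\ge V(k,P)$ and $S_\tau\ge H-P$. It therefore suffices to show that $\mathbb P(H\le P)\le e^{-y}$.

Let $h=\nu+k-P$. The condition $\nu\ge V(k,P)$ reads $h-4y\ge2\sqrt{y(4y+2P-k)}$. Hence $h>0$, and squaring gives
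$$
h^2\ge4y(2h+2P-k)=4y(k+2\nu).\tag{7}
$$
The variable $H$ is a sum of squares of $k$ independent normal variables with unit variance, whose squared means sum to $\nu$. For $s>0$, the inequalities $\log(1+2s)\ge2s-2s^2$ and $(1+2s)^{-1}\ge1-2s$ give
$$
\mathbb Ee^{-sH}=(1+2s)^{-k/2}\exp\Big(-\frac{\nu s}{1+2s}\Big)\le\exp\{-s(k+\nu)+s^2(k+2\nu)\}.
$$
Taking $s=2y/h$ and applying Markov's inequality and (7), we conclude that
$$
\mathbb P(H\le P)\le\exp\{-sh+s^2(k+2\nu)\}\le e^{-2y+y}=a^{-\delta}.\qquad\square
$$
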